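# Variable-Length Comparisons in Offline RLHF: When the Exponential Cost of Preference Feedback Disappears

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-step offline Reinforcement Learning from Human Feedback (RLHF) carry a factor exponential in the horizon $H$, because the Bradley–Terry link saturates when two returns are far apart. We show that this factor is governed by the lengths of the compared trajectories.

Suppose an episode ends before each step with probability at least $1/H$, as when sampling from a discounted MDP. Then maximum likelihood on passively collected pairs has no exponential cost, for any dynamics, behavior policy and reward class $\mathcal R$. The minimax number of comparisons is $\tilde\Theta(C^2H^3\log|\mathcal R|/\varepsilon^2)$, where $C$ is the single-policy concentrability coefficient.

For prefixes of fixed-horizon episodes with an arbitrary length distribution $p$, we give an explicit number $\kappa(p)$ that determines the minimax complexity up to factors polynomial in $H$ and $C$. We also obtain online regret $\tilde O(dH^{3/2}\sqrt T)$ for $d$-dimensional linear rewards and known dynamics. The main tool is a level-matched reference trajectory, which resembles the baseline trajectory of Du et al. (2024).

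## 1. Introduction

In Reinforcement Learning (RL), an agent maximizes a sum of per-step rewards. When these rewards are hard to specify, RLHF (Christiano et al., 2017) fits them to human comparisons of trajectories. Often the comparisons come as a fixed dataset, and the learner has no say in which pairs were labeled.

The theory of this procedure has a well-known weakness. Returns range over an interval of length about $H$, on which the slope of the Bradley–Terry link can be as small as $e^{-H}$. Existing offline bounds divide by this slope (Zhu et al., 2023; Zhan et al., 2024), so they are vacuous even for modest horizons. Xie et al. (2024) asked whether such a factor can be avoided online. M. Chen et al. (2025) avoided it for single-turn problems by repeatedly improving the sampling policy, which an offline learner cannot do.

We study the offline, multi-step question: *when do passively collected comparisons suffice for learning with polynomial dependence on the horizon?*

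Our starting point is the comparison model used for online policy optimization by Du et al. (2024). They compare geometrically stopped trajectories and keep the reward error at the trajectory level. They then add and subtract an independent baseline trajectory, so that the error has the same form as the data. Their bound still contains the exponential factor.

We use a similar auxiliary trajectory as a device of the proof, drawn from the data distribution *at the same return level*. Under random termination, two consecutive prefixes of an episode are both possible data points, and their returns differ by at most one. A single reference is therefore close to both, and neither comparison saturates. The difference of the two comparisons isolates one step's reward.

Our contributions are the following.

- Under random termination, we prove that maximum likelihood recovers per-step rewards at a polynomial rate. The resulting offline bound is tight, up to logarithms, in $C$, $H$, $\log|\mathcal R|$ and $\varepsilon$ simultaneously (Theorems 4.1 and 4.2).
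- For every distribution of prefix lengths, we determine the minimax complexity up to polynomial factors. This identifies exactly which length distributions permit polynomial learning (Theorem 5.1).
- With a trajectory-level elliptical potential argument, we obtain an online regret bound with no exponential term, not even a lower-order one (Theorem 4.3).

## 2. Related Work

**Offline RLHF.** Zhu et al. (2023) treat linear rewards, and Zhan et al. (2024) treat general classes. Both pay the inverse squared slope of the link. Zhan et al. also show that state-action coverage is insufficient for full-length trajectories from unrestricted data distributions. For Markov behavior policies, Jia et al. (2025) and Ren and Xie (2026) obtain guarantees under state-action coverage, with link constants taken over the whole return range.

**Online RLHF.** Link constants also appear in Pacchiano et al. (2021), Wu and Sun (2024), Du et al. (2024) and F. Chen et al. (2025). Du et al. (2025) and Liu et al. (2026) study feedback on individual segments of a fixed length.

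**Comparisons between close items.** The observation that close items give informative comparisons is not new. It underlies the league partition of P. Chen et al. (2022) and the sampler updates of M. Chen et al. (2025). Shah et al. (2016) relate estimation error to the connectivity of a comparison graph. We show how the length distribution forces such connectivity in every MDP.

## 3. Formulation

Consider an MDP with countable state and action spaces and a random initial state $s_1$. Write $z_h=(s_h,a_h)$. For a trajectory $\tau=(z_1,\dots,z_L)$ and a function $r$, let $r(\tau)=\sum_{h\le L}r(z_h)$. Let $\tau_{1:h}$ be the prefix of length $h$.

**Assumption 3.1 (Realizability).** The reward $r^*$ belongs to a known class $\mathcal R$ of functions with values in $[0,1]$.

The dataset consists of $n$ independent triples $(\tau,\tau',y)$. For each triple, an initial state is drawn, and a behavior policy $\mu$ generates $\tau$ and $\tau'$ independently from that state. The label follows the Bradley–Terry model:

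$$
\Pr[y=1\mid\tau,\tau']=\sigma\big(r^*(\tau)-r^*(\tau')\big),\qquad \sigma(x)=\frac1{1+e^{-x}}.
$$

Our upper bounds also hold if the two initial states are independent. In that case one omits the conditioning on $s_1$ in the proofs.

**Notation.** Let $d^\pi(z)$ be the expected number of visits to $z$ in an episode of $\pi$. Define

$$
V_r^\pi=\sum_z d^\pi(z)r(z),\qquad \|g\|_\pi=\sum_z d^\pi(z)|g(z)|,\qquad C^\pi=\sup_z\frac{d^\pi(z)}{d^\mu(z)},
$$

with $0/0=0$, and write $V^\pi=V^\pi_{r^*}$. Let $\mathcal N$ be the sup-norm covering number of $\mathcal R$ at radius $\delta/(6nH)$, and put $\beta=\log(3e\mathcal N/\delta)$. For a finite class, $\mathcal N\le|\mathcal R|$. Maximizers are assumed to exist.

### 3.1. Random Termination

In the first setting, the labeler sees whole episodes of random length.

**Assumption 3.2 (Random Termination).** On arrival at any state $s$, the episode ends before an action is taken with probability $q(s)\ge1/H$.

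The choice $q\equiv1-\gamma=1/H$ gives $V^\pi=\mathbb E\sum_{h\ge1}\gamma^hr^*(z_h)$, the discounted objective. An episode may be empty. Equivalently, every episode starts with a mandatory dummy step of reward zero. The behavior policy may be unknown and history dependent.

### 3.2. General Length Distributions

In the second setting, every episode has exactly $H$ steps, and the state determines the step index.

**Assumption 3.3 (Random Prefixes).** The behavior policy is Markov. The trajectories $\tau,\tau'$ are prefixes of two episodes. Their lengths are drawn from a distribution $p$ on $\{0,\dots,H\}$, independently of each other and of the episodes.

Values and visit counts still refer to all $H$ steps.

## 4. Offline RLHF with Random Termination

### 4.1. Algorithm

We analyze the pessimistic maximum likelihood method of Zhan et al. (2024). Let $\mathcal L_n(r)$ be the log-likelihood of the $n$ labels under $r$.

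**Algorithm 1 (Pessimistic MLE).**

1. Form $\mathcal R_n=\{r\in\mathcal R:\mathcal L_n(r)\ge\sup_{r'\in\mathcal R}\mathcal L_n(r')-\beta\}$.
2. Set $b(r)=0$ under Assumption 3.2, and $b(r)=V_r^\mu$ under Assumption 3.3.
3. Return $\hat\pi\in\arg\max_\pi\inf_{r\in\mathcal R_n}\{V_r^\pi-b(r)\}$.

Reward estimation uses only the data. Since our concern is the number of comparisons, we let the planner know the dynamics, and under Assumption 3.3 also $\mu$. Appendix A.2 gives the extra, label-free error term for estimated dynamics.

### 4.2. Theoretical Guarantee of Algorithm 1

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold, and let $n\ge3$. With probability at least $1-\delta$, every $r\in\mathcal R_n$, including the MLE, and every policy $\pi$ satisfy*

$$
\|r-r^*\|_\mu\le202\sqrt{\frac{H^3\beta\log n}{n}},\qquad
V^\pi-V^{\hat\pi}\le202\,C^\pi\sqrt{\frac{H^3\beta\log n}{n}}.
$$

**Theorem 4.2.** *Let $H\ge2$ and $k\ge1$ be integers, $2\le C\le e^{H/2}$, and $0<\varepsilon\le H/800$. There are known dynamics with $q\equiv1/H$, a known stationary policy $\mu$, and a class with $|\mathcal R|=2^k$, with the following properties. Every $r^*\in\mathcal R$ has an optimal policy with $C^{\pi^*}\le C$. If*

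$$
n\le10^{-8}\,\frac{C^2H^3k}{\varepsilon^2},
$$

*then every learner has expected suboptimality greater than $\varepsilon$ for some $r^*\in\mathcal R$.*

**Remark.** In this range of parameters, the minimax number of comparisons is $\tilde\Theta(C^2H^3\log|\mathcal R|/\varepsilon^2)$. The upper bound needs no mixing condition, no structure in $\mathcal R$, and no coverage of whole trajectories.

*Proof Sketch.* Let $g=r-r^*$. For any reference trajectory $Y$,

$$
g(z_h)=\big[g(\tau_{1:h})-g(Y)\big]-\big[g(\tau_{1:h-1})-g(Y)\big].
$$

Group trajectories into levels by the integer part of their true return, and take $Y$ from the level of $\tau_{1:h-1}$. Both brackets are then errors on unsaturated comparisons.

The difficulty is that a level may have a tiny probability $w$, so that pairs inside it occur with probability only $w^2$. The error conditional on that level is inflated by $1/w$. In an $L_1$ bound, however, the level also has weight $w$, and these two factors cancel. What remains is a sum over $\tilde O(H)$ levels. Appendix A gives the full proofs. $\square$

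### 4.3. Insight into the Cost of Saturation

| Result | Compared trajectories | Link factor in the number of comparisons |
|---|---|---|
| Zhan et al. (2024) | Length $H$ | $e^{2H}$ |
| Du et al. (2024) | Geometric length, against a baseline | $e^{\tilde\Theta(H)}$ |
| Theorem 4.1 | Random termination, same policy | Constant |
| Theorem 5.1 | Lengths drawn from $p$, same policy | $\kappa(p)$ |

*Table 1. Cost of link saturation for per-step rewards in $[0,1]$.*

The hard instance explains each factor of the minimax rate. A useful comparison needs both trajectories to enter a rarely visited region, which costs $C^2$. Their returns must be within a constant of each other, which costs $H$. The per-step reward must then be resolved to accuracy $\varepsilon/H$, which costs $H^2/\varepsilon^2$.

It matters that both trajectories come from the same policy. In that instance, comparing only against a fixed zero-reward baseline requires $e^{\Omega(H)}$ labels (Appendix A.3).

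### 4.4. Extension to Online Learning

Let $\mathcal R$ consist of the $[0,1]$-valued functions $\phi^\top\theta$ with $\|\theta\|_2\le W$, where $\phi(z)\in\mathbb R^d$ and $\|\phi(z)\|_2\le1$. Define $\beta$ with $n=T\ge3$. In round $t$, choose $(\pi_t,r_t)$ to maximize $V_r^\pi$ over all policies $\pi$ and all $r\in\mathcal R_{t-1}$. Then request a comparison of two whole episodes of $\pi_t$.

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2 with known dynamics, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T(V^{\pi^*}-V^{\pi_t})
=O\Big(\sqrt{H^3\beta\,dT\log T\,\log(1+TW^2/d)}\Big)
=\tilde O\big(dH^{3/2}\sqrt T\big).
$$

The factor $H^{3/2}\sqrt T$ is necessary already for $d=2$ and $T\ge H$ (Appendix A.3).

## 5. Offline RLHF with General Length Distributions

We now allow any length distribution. For $1\le h\le H$, define

$$
\Phi_h=\Big(\max_{j\ge h}p_je^{-j}\Big)\cdot\max\Big\{1,\ \max_{i<h}p_ie^{i}\Big\},
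\qquad
\kappa(p)=\max_{1\le h\le H}\frac1{\Phi_h}.
$$

To learn about step $h$, a prefix of length $j\ge h$ must be compared with a prefix that omits that step. Against a prefix of length $i<h$ on the same path, the information can be as low as $p_ip_je^{i-j}$. Against a different path with return zero, it can be as low as $p_je^{-j}$. The number $\Phi_h$ is the best of these options.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.3 hold, with $H\ge2$ and any $p$.*

*(i) With probability at least $1-\delta$, Algorithm 1 satisfies, for every policy $\pi$,*

$$
V^\pi-V^{\hat\pi}\le3500\,C^\pi H^4\sqrt{\frac{\kappa(p)\beta}{n}}.
$$

*(ii) For every integer $k\ge1$ and $0<\varepsilon\le1/(10H)$, there is a problem with known dynamics, known $\mu$, $|\mathcal R|=2^k$ and $\sup_\pi C^\pi\le2$, with the following property. If*

$$
n\le\frac{\kappa(p)\,k}{7000H^2\varepsilon^2},
$$

*then every learner has expected suboptimality greater than $\varepsilon$ for some $r^*\in\mathcal R$.*

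**Remark.** Both bounds on $n$ contain the first power of $\kappa(p)$. Hence a family of length distributions permits polynomial learning if and only if $\kappa(p)$ is polynomial in $H$. The definition gives the following cases.

- Full-length episodes have $\kappa=e^H$.
- Cutting a fraction $\alpha$ of episodes at a uniformly random point gives $\kappa\le e(H+1)^2/\alpha^2$.
- If every length is at least $H/2$, then $\kappa\ge e^{H/2}$, however varied the lengths are.
- With $M$ distinct lengths, $\kappa\ge e^{H/M}$, as one sees by taking $h$ at the end of the largest gap. If $M$ divides $H$, the uniform distribution on the positive multiples of $H/M$ has $\kappa\le M^2e^{H/M}$.

In particular, polynomial learning requires $\Omega(H/\log H)$ distinct lengths, and that order suffices.

**Chaining across Lengths.** Consecutive prefixes may now be absent from the data. We therefore use two level-matched references to link prefixes of lengths $i<j$. The pairs of lengths that attain the maxima in $\Phi_h$ form a connected graph, which links the relevant prefixes of one episode. Finally, we link two different episodes at the point where one passes the return of the other. Appendix B gives the details.

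## 6. Conclusion

The worst-case exponential cost of passive trajectory comparisons is determined by the distribution of their lengths. Random termination removes it, and we have found the resulting minimax rate.

Our results assume additive rewards and a labeler who uses the same link at all lengths. They are statistical, since pessimistic planning need not be computationally efficient. The polynomial factors in Theorem 5.1 and the optimal dependence on $d$ in Theorem 4.3 remain open.

## A. Proofs for Offline RLHF with Random Termination

Let $\psi(u)=\min\{|u|,1\}$. This function is even and subadditive. The Hellinger distance between labels with logits $x,x'$ is

$$
D(x,x')=\Big[\big(\sqrt{\sigma(x)}-\sqrt{\sigma(x')}\big)^2+\big(\sqrt{\sigma(-x)}-\sqrt{\sigma(-x')}\big)^2\Big]^{1/2}.
$$

For a reward $r$, define

$$
D_r(\tau,\tau')=D\big(r^*(\tau)-r^*(\tau'),\ r(\tau)-r(\tau')\big),\qquad
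\Delta_\mu(r)^2=\mathbb E\,D_r(\tau,\tau')^2,
$$

where the expectation is over a data pair generated by $\mu$. The function $D_r$ is symmetric. Throughout, $g=r-r^*$. Lemma C.1 gives

$$
\psi\big(g(\tau)-g(\tau')\big)\le15\,e^{|r^*(\tau)-r^*(\tau')|/2}\,D_r(\tau,\tau').\tag{1}
$$

### A.1. Level-Matched References

**Lemma A.1.** *Let $\nu$ be a distribution on trajectories, and put $\Delta^2=\mathbb E_{\nu\otimes\nu}D_r^2$. Let $\omega$ be a measure on pairs $(x,x^+)$ with $|r^*(x^+)-r^*(x)|\le1$. Suppose both marginals of $\omega$ are at most $\nu$. Then, for every integer $J\ge1$,*

$$
\int\psi\big(g(x^+)-g(x)\big)\,d\omega\le82\sqrt J\,\Delta+\nu(r^*\ge J).
$$

*Proof.* For $j\ge0$, let $B_j=\{x:j\le r^*(x)<j+1\}$ and $w_j=\nu(B_j)$. Put

$$
a_j=\int\mathbf 1\{x\in B_j\}\,\psi\big(g(x^+)-g(x)\big)\,d\omega.
$$

The marginal condition gives $a_j\le w_j$.

If $x,Y\in B_j$, then the true returns of both $x$ and $x^+$ are within $2$ of $r^*(Y)$. By subadditivity, Eq. (1) and $15e<41$,

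$$
\psi\big(g(x^+)-g(x)\big)\le41\big(D_r(x^+,Y)+D_r(x,Y)\big).
$$

Integrate against $\omega\otimes\nu$ over the set $E_j=\{x\in B_j,\ Y\in B_j\}$, whose mass is at most $w_j^2$. The Cauchy–Schwarz inequality yields

$$
w_ja_j\le41\,w_j\sqrt{Q_j},\qquad
Q_j=\int_{E_j}\big(D_r(x^+,Y)+D_r(x,Y)\big)^2\,d(\omega\otimes\nu).
$$

Thus $a_j\le41\sqrt{Q_j}$. This also holds when $w_j=0$, since then $a_j=0$.

The sets $E_j$ are disjoint, so the marginal conditions give $\sum_jQ_j\le4\Delta^2$. Hence $\sum_{j<J}a_j\le82\sqrt J\Delta$. The remaining terms sum to at most $\nu(r^*\ge J)$. $\square$

**Lemma A.2.** *Under Assumption 3.2, for every policy $\mu$, every $r\in\mathcal R$ and every integer $J\ge1$,*

$$
\|r-r^*\|_\mu\le82H\sqrt J\,\Delta_\mu(r)+He^{-J/H}.
$$

*Proof.* Condition on $s_1$, and let $\nu$ be the law of an episode $\tau$, whose length is $L$. Define

$$
\omega=\frac1H\,\mathbb E\sum_{h=1}^L\delta_{(\tau_{1:h-1},\,\tau_{1:h})}.
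$$

Each marginal of $\omega$ gives a sequence $x$ mass at most $H^{-1}\Pr[x\text{ is a prefix of }\tau]$. After any prefix, the episode ends with conditional probability at least $1/H$. This mass is therefore at most $\nu(x)$.

Since $|g(z)|\le1$, the integral in Lemma A.1 equals $H^{-1}\mathbb E\sum_{h\le L}|g(z_h)|$. Also,

$$
\nu(r^*\ge J)\le\Pr[L\ge J]\le e^{-J/H}.
$$

Apply Lemma A.1, multiply by $H$, and average over $s_1$ using Jensen's inequality. $\square$

### A.2. Proof of Theorem 4.1

Work on the event of Lemma C.2. Then $r^*\in\mathcal R_n$, and $\Delta_\mu(r)^2\le3\beta/n$ for every $r\in\mathcal R_n$. Take $J=\lceil H\log n\rceil\le2H\log n$ in Lemma A.2. This gives

$$
\|r-r^*\|_\mu\le82\sqrt{\frac{6H^3\beta\log n}{n}}+\frac Hn\le202\sqrt{\frac{H^3\beta\log n}{n}}.
$$

Write $F_r(\pi)=V_r^\pi-b(r)$. The choice of $\hat\pi$ implies

$$
F_{r^*}(\hat\pi)\ge\inf_{r\in\mathcal R_n}F_r(\hat\pi)\ge\inf_{r\in\mathcal R_n}F_r(\pi).
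$$

Consequently,

$$
V^\pi-V^{\hat\pi}\le\sup_{r\in\mathcal R_n}\big(F_{r^*}(\pi)-F_r(\pi)\big).\tag{2}
$$

With $b=0$, the right side is at most $C^\pi\sup_{r\in\mathcal R_n}\|r-r^*\|_\mu$. $\square$

**Estimated dynamics.** Suppose the planner has only a set $\mathcal M$ of models containing the true one, and takes the infimum over $\mathcal M$ as well. The same argument adds at most

$$
2\sup_{M\in\mathcal M,\ r\in\mathcal R,\ \pi'\in\{\pi,\mu\}}\big|V^{\pi'}_{r,M}-V^{\pi'}_r\big|
$$

to Eq. (2). This term does not involve the labels.

### A.3. Proof of Theorem 4.2

**Construction.** Let $\gamma=1-1/H$ and $\zeta=\gamma^H\in[1/4,1/e]$. Put $w=(1-\zeta)/(2-\zeta)\ge1/3$. Fix $0<\eta\le1/4$, and index the rewards by $\theta\in\{\pm1\}^k$.

The initial state is uniform on $x_1,\dots,x_k$. Only these states offer a choice. At $x_\ell$ there are three actions, each with immediate reward zero.

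- *Quit* leads to an absorbing state $o$ with reward zero.
- *Safe* leads through $H$ states of reward $1/2$, and then to $o$.
- *Risk* leads to $o$ with probability $1-w$. Otherwise it leads through $H$ states of reward $1$, and then to an absorbing state $u_\ell$ of reward $1/2+\theta_\ell\eta$.

The policy $\mu$ plays Safe and Risk with probability $1/C$ each, and Quit otherwise.

Step $h$ takes place with probability $\gamma^h$. The values of Safe and Risk are therefore

$$
\gamma^2H\,\frac{1-\zeta}{2}
\qquad\text{and}\qquad
w\gamma^2H\Big(1-\frac\zeta2+\zeta\theta_\ell\eta\Big).
$$

By the choice of $w$, Risk exceeds Safe by $\theta_\ell w\gamma^2H\zeta\eta$. So the sign $\theta_\ell$ decides which of the two is optimal, and every other action loses at least $H\eta/48$. The episode law of $\mu$ dominates $1/C$ times that of $\pi^*$, so $C^{\pi^*}\le C$.

**Information in one comparison.** Flip $\theta_\ell$. The label distribution changes only when $s_1=x_\ell$, which has probability $1/k$. Condition on this event. For later use, let the two trajectories come from possibly different policies, which play Risk with probabilities $\lambda$ and $\lambda'$.

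Let $U,U'$ be the numbers of steps they spend in $u_\ell$. If $U=U'$, the flip has no effect. Suppose $U-U'=t\ge1$. Then:

- The flip changes the logit by $2\eta t$.
- Under both signs, the logit is at least $t/4$.
- If $\tau'$ does not begin with Risk, its return is at most $H/2$, so the logit is at least $H/2+t/4$.

Given $\tau'$, the event $U=U'+t$ requires Risk and one particular episode length. Its probability is at most $\lambda/H$.

We apply Lemma C.1(b), use $\sum_{t\ge1}t^2e^{-t/4}<130$, and add the symmetric case $U'>U$. The squared Hellinger distance between the two laws of one observation is then at most

$$
\frac{130\eta^2}{kH}\Big(2\lambda\lambda'+(\lambda+\lambda')e^{-H/2}\Big).\tag{3}
$$

For $\lambda=\lambda'=1/C$ and $C\le e^{H/2}$, this is at most $520\eta^2/(kC^2H)$.

Take $\eta=200\varepsilon/H$. For the stated values of $n$, the product of $n$ and this bound is below $1/4$. Lemma C.3 gives expected suboptimality at least $H\eta/192>\varepsilon$. $\square$

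**A fixed baseline.** If the second policy always quits, then $\lambda'=0$. Eq. (3) and Lemma C.3 show that $\Omega(e^{H/2}kH^3/\varepsilon^2)$ comparisons are necessary.

**Online learning.** For any adaptively chosen policies, Eq. (3) is at most $520\eta^2/(kH)$. Take $k=1$, $T\ge H$ and $\eta=\sqrt{H/(2080T)}$. Applying Lemma C.3 to the uniform mixture of the played policies gives expected regret $\Omega(H^{3/2}\sqrt T)$. Both rewards are linear in two features: the reward at $\eta=0$ and the indicator of $u_1$.

### A.4. Proof of Theorem 4.3

Work on the event of Lemma C.2. Define

$$
\phi_t=\mathbb E_{\pi_t}\sum_{h\le L}\phi(z_h),\qquad
\Lambda_t=\frac{H^2}{W^2}I+\sum_{i<t}\phi_i\phi_i^\top.
$$

Then $\|\phi_t\|_2\le H$. Write $r_t-r^*=\phi^\top v_t$, with $\|v_t\|_2\le2W$.

For $i<t$, Lemma A.2 with $J=\lceil H\log T\rceil$ gives

$$
|\phi_i^\top v_t|\le\|r_t-r^*\|_{\pi_i}\le82H\sqrt J\,\Delta_{\pi_i}(r_t)+H/T.
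$$

Since $\sum_{i<t}\Delta_{\pi_i}(r_t)^2\le3\beta$, we obtain

$$
\|v_t\|_{\Lambda_t}^2\le B^2:=6H^2+6\cdot82^2H^2J\beta.
$$

By optimism and $B\ge H$,

$$
V^{\pi^*}-V^{\pi_t}\le\min\{H,\phi_t^\top v_t\}\le B\min\{1,\|\phi_t\|_{\Lambda_t^{-1}}\}.
$$

The Cauchy–Schwarz inequality and Lemma C.4 bound the sum over $t$ by $B\sqrt{2dT\log(1+TW^2/d)}$. Finally, a volume bound gives $\log\mathcal N\le d\log(1+12WTH/\delta)$. $\square$

## B. Proofs for Offline RLHF with General Length Distributions

### B.1. Recovering Return Differences

Write $\kappa=\kappa(p)$. Let $X,X'$ be full episodes of $\mu$, independent given their common initial state. Put $R_h=r^*(X_{1:h})$ and $G_h=g(X_{1:h})$. Primes denote the same quantities for other copies of $X$.

**Lemma B.1.** *If $\kappa<\infty$, then $\mathbb E|G_H-G'_H|\le1000H^3\sqrt\kappa\,\Delta_\mu(r)$.*

*Proof.* By Jensen's inequality, it suffices to argue conditionally on $s_1$. Let $\Delta$ be the conditional version of $\Delta_\mu(r)$. With $\Delta_{ij}^2=\mathbb E\,D_r(X_{1:i},X'_{1:j})^2$, we have

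$$
\Delta^2=\sum_{i,j}p_ip_j\Delta_{ij}^2.
$$

**Step 1: Linking two prefixes.** Fix $i<j$ with $p_ip_j>0$. Call $\lfloor R_i\rfloor$ the level of $X$. There are at most $H$ levels.

Fix a level $l$ of probability $w_l>0$, and draw $X,X',X''$ independently conditional on this level. Then

$$
G_j-G_i=(G_j-G'_i)-(G''_j-G'_i)+(G''_j-G_i).
$$

The three brackets have the same distribution. Each compares independent prefixes of lengths $j$ and $i$, whose true returns differ by at most $j-i+1$.

Let $Q_l$ be the part of $\Delta_{ij}^2$ contributed by pairs with both episodes in level $l$. Eq. (1) and the Cauchy–Schwarz inequality give

$$
\mathbb E[\psi(G_j-G_i)\mid\text{level }l]\le45\,e^{(j-i+1)/2}\,\frac{\sqrt{Q_l}}{w_l}.
$$

Multiply by $w_l$ and sum over levels. Since $\sum_lQ_l\le\Delta^2/(p_ip_j)$ and $45\sqrt e<75$,

$$
\mathbb E\,\psi(G_j-G_i)\le75\,\Delta\sqrt{\frac{H}{p_ip_je^{i-j}}}.\tag{4}
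$$

**Step 2: Connecting the lengths.** Let $m$ be a mode of $p$, so that $p_m\ge1/(2H)$. Let $h_0$ be the least $i$ with $p_ie^i\ge p_m$. Then $h_0\le m$. Define:

- $j(h)$, the largest maximizer of $p_je^{-j}$ over $j\ge h$;
- $i(h)$, the smallest maximizer of $p_ie^i$ over $i<h$.

For $h>h_0$ we have $p_{i(h)}e^{i(h)}\ge p_m$. Therefore

$$
p_{i(h)}p_{j(h)}e^{i(h)-j(h)}\ge p_m\Phi_h\ge p_m/\kappa.\tag{5}
$$

Consider the graph with edges $\{i(h),j(h)\}$ for $h_0<h\le H$. By definition,

$$
i(h+1)\in\{i(h),h\},\qquad j(h)\in\{j(h+1),h\}.
$$

If both endpoints change between $h$ and $h+1$, then $i(h+1)=h=j(h)$. Consecutive edges thus always share a vertex, and the graph is connected.

If $h_0<H$, the graph contains $j(H)=H$. It also contains $j(h_0)$, which equals either $j(h_0+1)$ or $h_0=i(h_0+1)$.

Put $Z=\sum_{h>h_0}\psi(G_{j(h)}-G_{i(h)})$. Subadditivity along a simple path gives

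$$
\psi(G_H-G_{j(h)})\le Z\qquad\text{for all }h\ge h_0.\tag{6}
$$

If $h_0=H$, this is trivial. Since $m$ is a mode, $j(m)=m$, so Eq. (6) also applies to $G_m$. By Eqs. (4) and (5),

$$
\mathbb EZ\le75H^{3/2}\Delta\sqrt{\kappa/p_m}.
$$

**Step 3: Linking two episodes.** Suppose $R'_m\le R_m$. Let $h$ be the least integer in $[h_0,m]$ with $R_h\ge R'_m$, and put $j=j(h)$. Rewards are nonnegative, so $R_j\ge R'_m$. We claim that

$$
e^{R_j-R'_m}\le\kappa p_j.\tag{7}
$$

If $h>h_0$, then $R_{i(h)}\le R_{h-1}<R'_m$. Hence $R_j-R'_m\le j-i(h)$. The claim follows from Eq. (5) and $p_{i(h)}\le p_m$.

If $h=h_0$, we use $R_j-R'_m\le j$. The second factor of $\Phi_{\max\{h_0,1\}}$ equals one. Therefore $p_je^{-j}\ge\Phi_{\max\{h_0,1\}}\ge1/\kappa$, which again proves the claim.

Eqs. (1), (6) and (7) now give, on the event $R'_m\le R_m$,

$$
\begin{aligned}
\psi(G_H-G'_H)&\le Z+Z'+\psi(G_j-G'_m)\\
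&\le Z+Z'+15\Big(\kappa\sum_{t=0}^Hp_t\,D_r(X_{1:t},X'_{1:m})^2\Big)^{1/2}.
\end{aligned}
$$

The last term has expectation at most $15\Delta\sqrt{\kappa/p_m}$. By the symmetry between $X$ and $X'$,

$$
\mathbb E\,\psi(G_H-G'_H)\le2\big(150H^{3/2}+15\big)\Delta\sqrt{\kappa/p_m}\le500H^2\sqrt\kappa\,\Delta.
$$

Finally, $|G_H-G'_H|\le2H$, so $|G_H-G'_H|\le2H\,\psi(G_H-G'_H)$. $\square$

### B.2. Proof of Theorem 5.1(i)

We may assume $\kappa<\infty$. We use an $L_1$ analogue of the change of trajectory measure of Jia et al. (2025).

Let $A$ be the advantage function of $\mu$ for the reward $g$. The performance difference identity (Kakade and Langford, 2002) states that

$$
V_g^\pi-V_g^\mu=\sum_{h=1}^H\mathbb E_\pi A(z_h).
$$

Because $\mu$ is Markov,

$$
A(z_h)=\mathbb E_\mu[G_H\mid z_{1:h}]-\mathbb E_\mu[G_H\mid z_{1:h-1},s_h].
$$

Subtract $\mathbb E_\mu[G_H\mid s_1]$ from both terms and apply Jensen's inequality. This gives

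$$
\mathbb E_\mu|A(z_h)|\le2\,\mathbb E\big|G_H-\mathbb E[G_H\mid s_1]\big|\le2\,\mathbb E|G_H-G'_H|.
$$

Coverage and Lemma B.1 now imply

$$
|V_g^\pi-V_g^\mu|\le2000\,C^\pi H^4\sqrt\kappa\,\Delta_\mu(r).
$$

Substitute this into Eq. (2) with $b(r)=V_r^\mu$, and use $\Delta_\mu(r)^2\le3\beta/n$ from Lemma C.2. $\square$

### B.3. Proof of Theorem 5.1(ii)

Since $\Phi_2\le e\Phi_1$, there is an $h\ge2$ with $\Phi_h\le e/\kappa$. Let $\eta=5H\varepsilon\le1/2$ and $\theta\in\{\pm1\}^k$.

The initial state is uniform on $x_1,\dots,x_k$. At $x_\ell$ there are two actions, each with immediate reward zero. No later state offers a choice.

- *Safe* gives reward $(H-3/2)/H$ at step 2 and zero afterwards.
- *Risk* leads to a zero-reward path with probability $1-1/H$, and otherwise to a *high path*. On steps $2,\dots,H$, the high path gives reward $1$, except that step $h$ gives $1/2+\theta_\ell\eta$.

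The behavior policy is uniform, so $C^\pi\le2$ for every $\pi$. The value of Risk exceeds that of Safe by $\theta_\ell\eta/H$.

Flipping $\theta_\ell$ changes the logit only if exactly one of the two prefixes contains step $h$ of this high path. The change is then $2\eta$. Let that prefix have length $j\ge h$, so that its return is at least $j-2$. There are two cases.

- The other episode is not on the high path. Then the logit is at least $j-3$.
- The other episode is on the high path and is cut at length $i<h$. Then the logit is at least $j-i-2$.

Each episode takes the high path with probability $1/(2H)$. By Lemma C.1(b), the squared Hellinger distance for one observation is at most

$$
\frac{\eta^2}{kH}\sum_{j\ge h}p_je^{-j}\Big(e^3+\frac{e^2}{2H}\sum_{i<h}p_ie^i\Big)
\le\frac{24\eta^2\Phi_h}{k}\le\frac{66\eta^2}{k\kappa}.
$$

For the stated values of $n$, the product of $n$ and this bound is below $1/4$. Lemma C.3 gives expected suboptimality at least $\eta/(4H)>\varepsilon$. $\square$

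## C. Technical Tools

The tools below are standard. We prove the first three to fix the constants.

**Lemma C.1.** *For all real $x,x',u$:*

*(a) $\psi(u)\le15e^{|x|/2}D(x,x+u)$.*

*(b) $D(x,x')\le\frac12|x-x'|\min\{\frac12,\ e^{-\min(x,x')/2}\}$.*

*Proof.* (a) By symmetry, take $x\le0$. The function $\sqrt\sigma$ is increasing, with derivative $\frac12\sqrt{\sigma(t)}\,\sigma(-t)$. For $|t-x|\le1$, we have $\sigma(t)\ge e^x/(e+1)$ and $\sigma(-t)\ge1/(e+1)$. The derivative is thus at least $e^{x/2}/15$ on this interval. Integrating over a length $\psi(u)$ proves the claim.

(b) The curve $t\mapsto(\sqrt{\sigma(t)},\sqrt{\sigma(-t)})$ has speed $\frac12\sqrt{\sigma(t)\sigma(-t)}$, and $\sigma(t)\sigma(-t)\le\min\{1/4,e^{-t}\}$. $\square$

**Lemma C.2 (Likelihood Confidence Sets).** *In either setting, let the $i$-th pair be generated by a policy $\mu_i$ that may depend on earlier data. With probability at least $1-\delta$, for all $t\le n$,*

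$$
r^*\in\mathcal R_t
\qquad\text{and}\qquad
\sum_{i\le t}\Delta_{\mu_i}(r)^2\le3\beta\quad\text{for all }r\in\mathcal R_t.
$$

*Proof.* For fixed $\bar r$, let $S_t=\mathcal L_t(\bar r)-\mathcal L_t(r^*)$. The process $e^{S_t}$ is a martingale of mean one. The conditional mean of $e^{(S_t-S_{t-1})/2}$ is $1-\Delta_{\mu_t}(\bar r)^2/2$. Hence

$$
\exp\Big(\tfrac12S_t+\tfrac12\sum_{i\le t}\Delta_{\mu_i}(\bar r)^2\Big)
$$

is a supermartingale.

Take a cover of size $\mathcal N$ and radius $\alpha=\delta/(6nH)$. By Ville's inequality and a union bound, with probability at least $1-2\delta/3$, every center $\bar r$ and every $t$ satisfy

$$
S_t\le\beta-1,\qquad \sum_{i\le t}\Delta_{\mu_i}(\bar r)^2\le2(\beta-1)-S_t.
$$

Every trajectory has expected length at most $H$. By Markov's inequality, with probability at least $1-\delta/3$, the total length of the data is at most $1/\alpha$. As $\log\sigma$ is $1$-Lipschitz, every $r$ and its nearest center $\bar r$ then satisfy $|\mathcal L_t(r)-\mathcal L_t(\bar r)|\le1$. It follows that $r^*\in\mathcal R_t$, and that $S_t\ge-\beta-1$ whenever $r\in\mathcal R_t$.

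For a pair of lengths $L,L'$, Lemma C.1(b) and $D\le\sqrt2$ give $D_r^2\le D_{\bar r}^2+\alpha(L+L')$. Replacing $\bar r$ by $r$ therefore increases the sum by at most $2nH\alpha\le1$. The total is at most $2(\beta-1)+(\beta+1)+1=3\beta$. $\square$

**Lemma C.3 (Assouad's Method).** *Consider problems indexed by $\theta\in\{\pm1\}^k$, with initial state uniform on $x_1,\dots,x_k$. Suppose the optimal action at $x_\ell$ changes when $\theta_\ell$ is flipped, and every other action loses at least $\xi$. Suppose also that flipping one sign changes the conditional law of each observation, given any past, by squared Hellinger distance at most $1/(4n)$. Then every learner with $n$ observations has expected suboptimality at least $\xi/4$ for some $\theta$.*

*Proof.* For neighboring sign vectors, the Hellinger affinity of the two data laws is at least $(1-1/(8n))^n\ge7/8$. Their total variation distance is thus at most $\sqrt{1-(7/8)^2}<1/2$. The two probabilities of a wrong action at $x_\ell$ then sum to at least $1/2$. Average over $\ell$ and $\theta$. $\square$

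**Lemma C.4 (Lemma 11 in Abbasi-Yadkori et al., 2011).** *Let $x_1,\dots,x_T\in\mathbb R^d$ have norm at most $H$, and let $\Lambda_t=\lambda I+\sum_{i<t}x_ix_i^\top$ with $\lambda>0$. Then*

$$
\sum_{t=1}^T\min\{1,\|x_t\|_{\Lambda_t^{-1}}^2\}\le2d\log\Big(1+\frac{TH^2}{d\lambda}\Big).
$$
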